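# Social Interactions in Large Networks without a Continuous Regressor: A Distribution-Free Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the shock distribution in the network game of Xu (2018) can be left unspecified when every covariate is discrete. We consider binary actions, a positive peer effect satisfying a contraction condition, a smooth but unknown shock distribution, and networks in which everyone has a friend. Under regularity conditions on the network, we give necessary and sufficient conditions for identification, and for $\sqrt n$-estimation, of covariate effects relative to the peer effect. Suppose players nominate a bounded number of friends at random, not always just one, and there is a single i.i.d. binary covariate. Then identification holds exactly when the social multiplier is at least two, and $\sqrt n$-estimation is possible exactly when it exceeds two. On the circle network, with a fair binary covariate and a true shock density that is flat on the relevant range, the two thresholds separate. Between them, $\sqrt n$-estimation is possible exactly on a countable dense set of algebraic interaction strengths.

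**Keywords:** Social networks, semiparametric identification, discrete regressors, social multiplier, self-similar measures

**JEL:** C14, C25, C31, C72

## 1. Introduction

Network games of incomplete information are usually estimated under a known distribution of private shocks. Xu (2018) assumes logit shocks. The distribution is also taken as known in Lee, Li, and Lin (2014) and, recently, in Lin, Shi, and Zheng (2026) and Qi (2026). Distribution-free treatments of social interactions and games rely on continuously distributed covariates (Brock and Durlauf, 2007; Aradillas-López, 2012; Lewbel and Tang, 2015). Even for a single agent, discrete regressors generally leave the coefficients unidentified (Manski, 1988; Horowitz, 2009).

Xu's network decaying dependence (NDD) condition says that a distant player has little influence on one's choice probability. That influence is not zero, however, and distant players are numerous. This paper asks whether their combined influence can take the place of a continuous regressor. The parameters of interest are the covariate effects in units of the peer effect, since the scale of payoffs is arbitrary.

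The answer depends on the distribution of the equilibrium choice probability within each covariate group. Under regularity conditions, two groups can be compared if and only if they are joined by a chain of groups whose distributions have intersecting supports. They can be compared at the $\sqrt n$ rate if and only if there is a chain along which consecutive distributions are not mutually singular.

We evaluate both criteria on two networks. On a branching random nomination network with i.i.d. covariates, the choice probability has a density, although every observable is discrete. With one binary covariate, the threshold for both identification and $\sqrt n$-estimation is a social multiplier of two. Below two, identification fails on every network in which everyone has a friend. With $m+1$ equally spaced covariate effects, the threshold falls to $1+1/m$.

The second network is the circle with a binary covariate, which Xu (2018, Appendix D) uses to illustrate nonparametric estimation. Take the covariate to be fair and the true shock density to be flat on the relevant range. Let $\lambda_0$ be the marginal effect of friends' average choice probability on one's own. Identification holds if and only if $\lambda_0\ge 3/5$, and $\sqrt n$-estimation is possible whenever $\lambda_0>4\sqrt2/9$. Between these values, $\sqrt n$-estimability depends on the arithmetic of $\lambda_0$.

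Several ingredients come from earlier work. Horowitz and Härdle (1996) recover coefficients of discrete regressors from overlapping index supports, given a continuous regressor. Matching on choice probabilities appears in Aradillas-López (2012) and Ahn, Ichimura, Powell, and Ruud (2018). Bramoullé, Djebbari, and Fortin (2009) use distant players' covariates as instruments in linear models. Our estimator combines sample splitting and orthogonal moments (Chernozhukov et al., 2018) with balancing weights (Zubizarreta, 2015), in a way that requires no density for the index. The impossibility argument follows the zero-information reasoning of Chamberlain (1986).

Fractal equilibrium distributions are known in random-field Ising chains (Bruinsma and Aeppli, 1983) and stochastic growth (Mitra, Montrucchio, and Privileggi, 2004). Densities for linear branching recursions are studied by Liu (2001) and Leckey (2019), whereas our recursion is nonlinear. For the circle we use dimension theorems of Feng and Hu (2009) and Rapaport and Varjú (2024), the latter building on Hochman (2014) and Varjú (2019). To our knowledge, neither the thresholds nor the link between these theorems and semiparametric estimation has appeared before.

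Section 2 sets up the game. Sections 3 and 4 treat identification and estimation. Section 5 solves the two networks, and Section 6 concludes. All proofs are in the Appendix.

## 2. The Model

Each player $i\in N=\{1,\dots,n\}$ has a nonempty set of friends $F_i\subseteq N\setminus\{i\}$ and a covariate $X_i\in\{0,\dots,m\}$. Any vector of finitely valued covariates can be coded in this way. Write
$$Q_i=\#F_i,\qquad D_j=\#\{i:j\in F_i\},\qquad (Wv)_i=\frac1{Q_i}\sum_{j\in F_i}v_j .$$
The state $\mathbb S=(X_i,F_i)_{i\in N}$ is public, and its distribution does not depend on the payoff parameters.

Players simultaneously choose $Y_i\in\{0,1\}$. Action 0 pays zero, and action 1 pays
$$\beta(X_i)+\alpha\,(WY)_i-\epsilon_i,\qquad \alpha>0 .$$
The shocks $\epsilon_i$ are private, independent of $\mathbb S$, and i.i.d. with unknown distribution function $G$. The researcher observes $\mathbb S$ and $Y$ from one game.

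### 2.1. Bayesian Nash equilibrium

We remove the location and scale of the shocks by setting
$$\theta_x=\frac{\beta(x)-\beta(0)}{\alpha},\qquad H(u)=G(\beta(0)+\alpha u).$$
In equilibrium the $Y_i$ are independent given $\mathbb S$, and $\sigma_i=\mathbb P(Y_i=1\mid\mathbb S)$ solves
$$\sigma_i=H(u_i),\qquad u_i=\theta_{X_i}+(W\sigma)_i. \tag{1}$$

**Assumption 1.** $H$ is an infinitely differentiable distribution function with $H'>0$ and $\lambda\equiv\sup H'<1$.

We call $(\theta,H)$ *admissible* if $\theta_0=0$ and Assumption 1 holds. Logit shocks correspond to $\lambda=\alpha/4$. Let $\psi=H^{-1}$, and define $s^-$ and $s^+$ as the unique solutions of
$$s^-=H(\min_x\theta_x+s^-),\qquad s^+=H(\max_x\theta_x+s^+).$$
Let $I=[s^-,s^+]\subset(0,1)$. The *$h$-neighborhood* of $i$ consists of the covariates and friend lists of all players reached from $i$ in fewer than $h$ nominations.

The following facts are versions of Lemmas 1 and 2 of Xu (2018).

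**Lemma 1.** *Suppose Assumption 1 holds. On any finite or countable network with $1\le Q_i<\infty$, equation (1) has a unique solution in $[0,1]^N$, and it lies in $I^N$. Moreover:*

*(i) For $v\in[0,1]^N$ and $\Phi(v)_i=H(\theta_{X_i}+(Wv)_i)$, we have coordinatewise*
$$|\sigma-v|\le\sum_{h\ge0}\lambda^hW^h|\Phi(v)-v|.$$

*(ii) (NDD) Players with isomorphic $h$-neighborhoods, possibly in different networks, have choice probabilities within $\lambda^h$ of each other.*

### 2.2. The large network limit

We describe a large network by a *limit network*, which is a random countable network with covariates and a distinguished player $o$. At the true parameter, let
$$\mu_x(J)=\mathbb P(X_o=x,\ \sigma_o\in J),\qquad \mu_{n,x}(J)=\frac1n\sum_{i=1}^n\mathbb 1(X_i=x,\ \sigma_i\in J).$$

**Assumption 2.**

(i) Each $\mu_x$ is nonzero. Almost surely, $\sigma_i\in\operatorname{supp}\mu_{X_i}$ for every player $i$ of the limit network.

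(ii) For some $a\in(0,1]$ and $C<\infty$, all $x$, and intervals $J$ of length $|J|$,
$$\mu_x(J)\le C|J|^a,\qquad \sup_J|\mu_{n,x}(J)-\mu_x(J)|=O_p(n^{-a}).$$

(iii) $n^{-1}\sum_jD_j^4=O_p(1)$.

Part (i) says that $o$ is representative. Part (ii) excludes atoms but allows singular distributions. Section 5 verifies the assumption from primitives.

## 3. Identification

**Definition 1.** The difference $\theta_x-\theta_y$ is *identified* if it has the same value at every admissible parameter that almost surely generates the true choice probabilities on the limit network.

We say that covariate values $x$ and $y$ *touch* if the supports of $\mu_x$ and $\mu_y$ intersect. They *overlap* if $\mu_x$ and $\mu_y$ are not mutually singular.

**Theorem 1.** *Suppose Assumptions 1 and 2(i) hold. Then $\theta_x-\theta_y$ is identified if and only if $x$ and $y$ are joined by a chain of covariate values in which consecutive values touch.*

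One obstruction does not depend on the network. To state it, suppose $\theta$ is not constant and label the covariate values so that $0=\theta_0\le\dots\le\theta_m$. The researcher need not know this order. Define
$$\gamma=\max_{1\le x\le m}(\theta_x-\theta_{x-1}),\qquad \Delta=s^+-s^-,\qquad M=\frac{\theta_m+\Delta}{\theta_m}.$$
If everyone's covariate moves from $0$ to $m$, the index $u_i$ rises by $\theta_m$ directly and by $\theta_m+\Delta$ in equilibrium. So $M$ is a *social multiplier* in the sense of Glaeser, Sacerdote, and Scheinkman (2003), measured on the index scale.

**Lemma 2.** *Suppose Assumption 1 holds and $\theta_x-\theta_{x-1}>\Delta$. For every $t>0$ there is an admissible parameter in which $\theta_x,\dots,\theta_m$ are raised by $t$, the other components of $\theta$ are unchanged, and choice probabilities are unchanged on every network covered by Lemma 1.*

With a binary covariate and $M<2$, the data therefore cannot bound $\alpha/(\beta(1)-\beta(0))$ away from zero.

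## 4. Estimation

Fix two distinct values $x$ and $y$ that overlap. Inverting (1) gives
$$\psi(\sigma_i)-(W\sigma)_i=\theta_{X_i}. \tag{2}$$
We remove the unknown $\psi$ by weighting the two groups so that their fitted choice probabilities are balanced. Held-out choices then correct for the fitting error.

Choose constants $B$ and $L$ such that $\max_x|\theta_x|<B$ and, on $U=[-B,B+1]$,
$$1/L<H'<1-1/L,\qquad |H''|<L. \tag{3}$$
Let $k=\lfloor n^\kappa\rfloor$. Consider pairs $c=(\vartheta,P)$ in which $\vartheta\in[-B,B]^{m+1}$ has $\vartheta_0=0$, and $P$ is a polynomial of degree at most $k$ that maps $U$ into $[0,1]$ and satisfies (3) with weak inequalities. Let $\mathcal C_n$ be a maximal $n^{-1}$-separated set of such pairs in the supremum norm. A volume comparison gives $\log\#\mathcal C_n=O(k\log n)$. Each candidate $c$ defines a contraction, and hence an equilibrium $\sigma^c$ with index $u^c$.

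**Step 1.** Draw independent fair coins $R_i\in\{0,1\}$. Let $\hat c=(\hat\vartheta,\hat P)$ minimize $\sum_iR_i(Y_i-\sigma_i^c)^2$ over $\mathcal C_n$. Put $\hat\sigma=\sigma^{\hat c}$ and $\hat\omega_i=1/\hat P'(u_i^{\hat c})$.

**Step 2.** Choose $z\in[-1,1]^n$ to maximize $\Gamma=n^{-1}\sum_iz_i\mathbb 1(X_i=x)$ subject to
$$z_i=0\ \text{ if }X_i\notin\{x,y\},\qquad \sum_iz_i\hat\sigma_i^{\,j}=0\ \text{ for }j=0,\dots,k.$$
Among maximizers, take the one of least Euclidean norm.

**Step 3.** Let $\rho_i=2(1-R_i)(Y_i-\hat\sigma_i)$, and define
$$T=\frac1{n\Gamma}\sum_iz_i\big[\hat\omega_i\rho_i-(W(\hat\sigma+\rho))_i\big],$$
with $T=0$ if $\Gamma=0$. For the standard error, let
$$\chi_j=\hat\omega_jz_j-(W^\top z)_j,\qquad \hat s^2=4\sum_j(1-R_j)\chi_j^2\,\hat\sigma_j(1-\hat\sigma_j).$$

### 4.1. Asymptotic analysis

A *local alternative* is a sequence $(\theta_n,H_n)=(\theta+\tau/\sqrt n,\ H+\eta/\sqrt n)$, where $\tau_0=0$ and $\eta$ is infinitely differentiable with compact support. It is admissible for large $n$. The case $\tau=0$, $\eta=0$ is included.

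**Definition 2.** The difference $\theta_x-\theta_y$ is *$\sqrt n$-estimable* at $(\theta,H)$ if some, possibly randomized, estimator $T_n$ has the following property. For each $\varepsilon>0$ there is $C<\infty$ such that, under every local alternative,
$$\limsup_n\ \mathbb P\big(\sqrt n\,|T_n-(\theta_{n,x}-\theta_{n,y})|>C\big)\le\varepsilon .$$

Every regular estimator has this property, so a failure of $\sqrt n$-estimability rules out regular estimation.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) Let $x\ne y$ overlap, let $B$ and $L$ be as above, and let $0<\kappa<a/12$. Under every local alternative, $\hat s/(n\Gamma)=O_p(n^{-1/2})$ and*
$$\frac{T-(\theta_{n,x}-\theta_{n,y})}{\hat s/(n\Gamma)}\ \xrightarrow{d}\ N(0,1).$$

*(ii) For any $x$ and $y$, the difference $\theta_x-\theta_y$ is $\sqrt n$-estimable if and only if $x$ and $y$ are joined by a chain of covariate values in which consecutive values overlap.*

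**Remark.** The estimator is designed to establish the rate. We do not claim that it is efficient or fast to compute, and we do not give a data-driven choice of $\kappa$.

## 5. Two Representative Networks

We keep the labeling of Section 3, with $\theta_m>0$. We say that $\theta$ is identified, or $\sqrt n$-estimable, if each of its components is.

### 5.1. The random nomination network

Let the $Q_i$ be i.i.d. on $\{1,\dots,\bar q\}$, with $\mathbb P(Q_i\ge2)>0$. Each player independently nominates a uniformly random set of $Q_i$ other players. The covariates are i.i.d. with full support and independent of the network. The limit network is the Galton–Watson tree in which a player's friends are her children.

**Theorem 3.** *Suppose Assumption 1 holds. On the random nomination network, Assumption 2 holds and $\sigma_o$ has an absolutely continuous distribution. Moreover:*

*(i) $\theta$ is identified if and only if $\gamma\le\Delta$. In that case $H$ is identified on $[s^-,\theta_m+s^+]$, and so are the choice probabilities on every counterfactual network covered by Lemma 1.*

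*(ii) $\theta$ is $\sqrt n$-estimable if and only if $\gamma<\Delta$.*

*For a binary covariate, these conditions are $M\ge2$ and $M>2$.*

The thresholds involve neither the distribution of $Q_i$ nor the covariate probabilities. For equally spaced $\theta_x$, they become $M\ge1+1/m$ and $M>1+1/m$.

Two calculations show their size. First, $\Delta\le\lambda(\theta_m+\Delta)$, so $M\le1/(1-\lambda)$. Xu's restriction $\alpha<2$ in the binary logit game thus gives $M<2$. Under that restriction, one binary covariate never suffices without knowledge of the shock distribution.

Second, take twelve equally spaced values and $\alpha=0.64$, as for the income code and the estimated peer effect in his application. If the true shocks are logit and $I\subseteq[1/4,3/4]$, then $H'\ge0.12$ on the relevant range. Hence $M\ge1/0.88>12/11$. In this stylized design, $\sqrt n$-estimation does not need the logit assumption.

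### 5.2. The circle network

Let $F_i=\{i-1,i+1\}$ modulo $n$, and let the $X_i$ be i.i.d. fair binary variables. The limit network is $\mathbb Z$, with $o=0$.

Suppose the true $H$ has constant slope $\lambda_0$ on $[s^-,\theta_1+s^+]$, so that $M=1/(1-\lambda_0)$. The researcher does not know this and still considers all admissible parameters. Define $r\in(0,1)$ by
$$\lambda_0=\frac{2r}{1+r^2}.$$
Call $\lambda_0$ *exceptional* if $r$ is a root of a nonzero polynomial with coefficients in $\{0,\pm1,\pm2\}$.

**Theorem 4.** *Suppose Assumption 1 holds in the circle design just described. Then Assumption 2 holds, and:*

*(i) $\theta_1$ is identified if and only if $\lambda_0\ge3/5$.*

*(ii) $\theta_1$ is $\sqrt n$-estimable if and only if $\lambda_0>4\sqrt2/9$ or $\lambda_0$ is exceptional.*

*(iii) The exceptional values in $[3/5,\,4\sqrt2/9]$ form a countable dense subset of that interval.*

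For example, $2r+2r^2+2r^3=1$ gives $\lambda_0\approx0.613$, where $\sqrt n$-estimation is possible. At the stronger interaction $\lambda_0=5/8$, the parameter is identified but not $\sqrt n$-estimable. Indeed $5/8<4\sqrt2/9\approx0.6285$, and $r$ has minimal polynomial $5r^2-16r+5$. By Gauss's lemma, every nonzero integer polynomial vanishing at $r$ has leading coefficient divisible by 5.

## 6. Conclusion

The dependence on distant players that NDD bounds is also a source of identifying variation. On the random nomination network, it makes the equilibrium index continuously distributed, and a condition on the social multiplier determines whether the shock distribution can be left unspecified. On the circle, the index can be singular, and identification need not bring $\sqrt n$-estimation with it.

We have not determined the best rate where identification holds but $\sqrt n$-estimation fails, or explicit thresholds on the circle for nonlinear $H$. Theorem 3 also does not cover the random graph in Xu's simulations, which has friendless players and many reciprocated links.

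## Appendix A. Equilibrium and Identification

### A.1. Proof of Lemma 1

We have $|\Phi(v)-\Phi(v')|\le\lambda W|v-v'|$ coordinatewise, so $\Phi$ is a contraction in the supremum norm. By monotonicity it maps $I^N$ into itself. This gives existence, uniqueness, and $\sigma\in I^N$.

For (i), iterate $|\sigma-v|\le\lambda W|\sigma-v|+|\Phi(v)-v|$. Part (ii) is trivial for $h=0$. It follows by induction, because corresponding friends have isomorphic $(h-1)$-neighborhoods. ∎

### A.2. Proof of Theorem 1

Suppose $(\tilde\theta,\tilde H)$ generates the true choice probabilities, and let $\tilde\psi=\tilde H^{-1}$. Subtracting the two versions of (2) at $o$ gives
$$\tilde\psi(s)-\psi(s)=\tilde\theta_x-\theta_x \tag{4}$$
for $\mu_x$-almost every $s$. By continuity, (4) holds on $\operatorname{supp}\mu_x$. So $\tilde\theta-\theta$ is constant along any chain of touching values.

Conversely, suppose no chain joins $x$ and $y$. Then some set $A$ of covariate values contains exactly one of them, and no value in $A$ touches a value outside $A$. Passing to the complement if necessary, assume $0\notin A$. The sets
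$$K_1=\psi\Big(\bigcup_{x'\in A}\operatorname{supp}\mu_{x'}\Big),\qquad K_0=\psi\Big(\bigcup_{x'\notin A}\operatorname{supp}\mu_{x'}\Big)$$
are compact and disjoint. Choose a smooth, compactly supported $\phi$ equal to 1 on $K_1$ and 0 on $K_0$. For small $t$, define $H_t$ by
$$H_t(u+t\phi(u))=H(u). \tag{5}$$
Its derivative at $u+t\phi(u)$ is $H'(u)/(1+t\phi'(u))$, so it satisfies Assumption 1.

By Assumption 2(i), almost surely $\phi(u_i)=\mathbb 1(X_i\in A)$ for all $i$. Hence $\sigma$ also solves (1) at $(\theta+t\mathbb 1_A,H_t)$, and the difference is not identified. ∎

### A.3. Proof of Lemma 2

On any network, $u_i\le\theta_{x-1}+s^+$ if $X_i<x$, and $u_i\ge\theta_x+s^-$ otherwise. The first bound is strictly smaller than the second. Take a smooth nondecreasing $\phi$ that equals 0 up to the first bound and 1 from the second onward. Since $\phi'\ge0$, equation (5) defines an $H_t$ satisfying Assumption 1 for every $t>0$. As above, $\sigma$ solves (1) at the new parameter. ∎

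## Appendix B. Asymptotic Properties

Write $\|v\|^2=n^{-1}\sum_iv_i^2$ and $\|v\|_1=n^{-1}\sum_i|v_i|$. Column $j$ of $W$ sums to at most $D_j$. With Assumption 2(iii), this gives
$$\|Wv\|_1\le\|D\|\,\|v\|,\qquad \|D\|=O_p(1),\qquad \max_jD_j=O_p(n^{1/4}). \tag{6}$$
The constant $C$ may change from line to line, and "w.p.a.1" means with probability approaching one.

### B.1. Proof of Theorem 2(i)

Fix a local alternative and drop the subscript $n$ from $\theta_n$, $H_n$, and $\psi_n$. The measures $\mu_x$ and the interval $I$ still refer to the base parameter. By Lemma 1(i), the alternative moves all choice probabilities by $O(n^{-1/2})$ uniformly. Assumption 2(ii) therefore gives, under the alternative and for each $x'$,
$$\sup_J|\mu_{n,x'}(J)-\mu_{x'}(J)|=O_p(n^{-a/2}). \tag{7}$$

We repeatedly use Hoeffding's inequality with a union bound. Suppose that, given $\mathbb S$ and for each $c\in\mathcal C_n$, the variables $Z_1^c,\dots,Z_n^c$ are independent and centered, with $|Z_i^c|\le b_i^c$ for $\mathbb S$-measurable $b_i^c$. Then w.p.a.1,
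$$\Big|\sum_iZ_i^c\Big|\le C\sqrt{nk\log n}\;\|b^c\|\quad\text{for all }c\in\mathcal C_n. \tag{8}$$

Put $e=Y-\sigma$, $d=\hat\sigma-\sigma$, $\delta_n=\sqrt{k\log n/n}$, and $\varepsilon_n=n^{-1/4}$. Note that $\delta_n/\varepsilon_n=O(n^{-1/8})$.

**The fitted probabilities.** We first show that
$$\|d\|=O_p(\delta_n). \tag{9}$$
Apply Jackson's approximation theorem to $H''$ and integrate twice. This gives polynomials of degree at most $k$ that approximate $H$ in $C^2(U)$ faster than any power of $k$. They satisfy the constraints on $P$ for large $n$. By Lemma 1(i), some $c^*\in\mathcal C_n$ has $\max_i|\sigma_i^{c^*}-\sigma_i|=O(1/n)$.

Let $d^c=\sigma^c-\sigma$. Up to a term free of $c$, the objective in Step 1 is $\sum_iR_i[(d_i^c)^2-2e_id_i^c]$. Its $i$th summand has mean $(d_i^c)^2/2$ and differs from that mean by at most $4|d_i^c|$. Comparing $\hat c$ with $c^*$ and using (8), w.p.a.1
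$$\tfrac12\|d\|^2-C\delta_n\|d\|\le\tfrac12\|d^{c^*}\|^2+C\delta_n\|d^{c^*}\|.$$
This proves (9).

**The fitted slopes.** Let $\omega_i=\psi'(\sigma_i)=1/H'(u_i)$. We next show that
$$\|\hat\omega-\omega\|=O_p(n^{-a/24}). \tag{10}$$
For each covariate value $x'$, define on $[0,1]$
$$f_{x'}(t)=\hat P(\hat\vartheta_{x'}+t)-H(\theta_{x'}+t).$$
Then $|f_{x'}'|\le1$ and $|f_{x'}''|\le2L$. With $t_i=(W\sigma)_i$, we have $|f_{X_i}(t_i)|\le|d_i|+|(Wd)_i|$. By (6) and (9), the fraction of players with $|f_{X_i}(t_i)|>\varepsilon_n$ is $O_p(\delta_n/\varepsilon_n)$.

Let $b_n=n^{-a/12}$, and split $[0,1]$ into $O(1/b_n)$ intervals of length at most $b_n/(4L)$. If $|f_{x'}'|>b_n$ somewhere on one of them, then $|f_{x'}'|\ge b_n/2$ throughout it. So the set $\{|f_{x'}'|>b_n,\ |f_{x'}|\le\varepsilon_n\}$ is covered by $O(1/b_n)$ intervals of length at most $4\varepsilon_n/b_n$.

The map $t\mapsto H(\theta_{x'}+t)$ does not lengthen intervals, and it sends $t_i$ to $\sigma_i$ when $X_i=x'$. By (7) and Assumption 2(ii), the fraction of players with $|f_{X_i}'(t_i)|>b_n$ is therefore
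$$O_p\Big(\delta_n/\varepsilon_n+b_n^{-1}\big[(\varepsilon_n/b_n)^a+n^{-a/2}\big]\Big)=O_p(b_n).$$
Since $|\hat\omega_i-\omega_i|\le L^2\big(|f_{X_i}'(t_i)|+L|(Wd)_i|\big)$, we get $\|\hat\omega-\omega\|_1=O_p(b_n)$. The entries are bounded by $L$, so (10) follows.

**The weights.** Let $p=\inf_E[\mu_x(E^c)+\mu_y(E)]$, where $E$ ranges over Borel sets. Overlap means that $p>0$. We show that
$$\Gamma\ge p/2-o_p(1). \tag{11}$$
By linear programming duality,
$$n\Gamma=\min_{\deg P\le k}\ \sum_{i:\,X_i\in\{x,y\}}\big|\mathbb 1(X_i=x)-P(\hat\sigma_i)\big|,$$
where $P$ is now unconstrained apart from its degree. For a minimizer $P$, the set $E=\{P\ge1/2\}$ has at most $k$ boundary points, and
$$2n\Gamma\ge\#\{i:X_i=x,\ \hat\sigma_i\notin E\}+\#\{i:X_i=y,\ \hat\sigma_i\in E\}.$$
Replacing $\hat\sigma_i$ by $\sigma_i$ affects only players for whom $|d_i|>\varepsilon_n$ or $\sigma_i$ is within $\varepsilon_n$ of a boundary point. Their fraction is
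$$O_p\big(\delta_n/\varepsilon_n+k(\varepsilon_n^a+n^{-a/2})\big)=o_p(1).$$
Both $E$ and $E^c$ are unions of at most $k+1$ intervals. So replacing empirical measures by their limits costs $O_p(kn^{-a/2})=o_p(1)$. This proves (11).

**Expansion.** Multiply $\psi$ by a fixed smooth cutoff that has compact support in $(0,1)$ and equals 1 near $I$. For large $n$, this preserves (2) and $\omega_i=\psi'(\sigma_i)$. Each derivative of $\psi$ is now bounded on $[0,1]$, uniformly in $n$.

Define $\zeta_i=2(1-R_i)e_i+(2R_i-1)d_i$. Then $\rho=\zeta-d$ and $\hat\sigma+\rho=\sigma+\zeta$. By (2) and Taylor's theorem, the bracket in Step 3 equals
$$\theta_{X_i}-\psi(\hat\sigma_i)-(\hat\omega_i-\omega_i)d_i+O(d_i^2)+\hat\omega_i\zeta_i-(W\zeta)_i .$$
Multiply by $z_i$ and sum. The terms contribute as follows.

- The first gives $n\Gamma(\theta_x-\theta_y)$, because $\sum_iz_i=0$.
- The second gives $o(\sqrt n)$. The weights are bounded and annihilate polynomials of degree at most $k$, which approximate $\psi$ faster than any power of $k$.
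- The third and fourth give $O_p(n^{1-a/24}\delta_n+n\delta_n^2)$ by (9) and (10). This is $o_p(\sqrt n)$ because $\kappa<a/12$.
- The last two give $\sum_j\chi_j\zeta_j$, where $|\chi_j|\le L+D_j$.

The vectors $z$, $\chi$, and $d$ depend on the sample only through $\mathbb S$ and $\hat c$. We can therefore apply (8) candidate by candidate to obtain
$$\sum_j\chi_j(2R_j-1)d_j=O_p(n^{1/4}k\log n)=o_p(\sqrt n).$$
Consequently,
$$n\Gamma\,[T-(\theta_x-\theta_y)]=2\sum_j(1-R_j)\chi_je_j+o_p(\sqrt n). \tag{12}$$

**Normality.** Condition on $\mathbb S$, the coins, and the choices with $R_i=1$. The leading term in (12) is then a sum of independent centered variables, with variance
$$s^2=4\sum_j(1-R_j)\chi_j^2\sigma_j(1-\sigma_j)\le n(L+\|D\|)^2. \tag{13}$$
For a lower bound, note that $\|W^\top z\|_1\le\|z\|_1$ and $\hat\omega_i\ge1+1/L$. Hence $\|\chi\|_1\ge\|z\|_1/L\ge\Gamma/L$. By (8),
$$n^{-1}\sum_j(1-R_j)|\chi_j|=\tfrac12\|\chi\|_1+o_p(1).$$
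The $\sigma_j$ are bounded away from 0 and 1. So (11) and the Cauchy–Schwarz inequality show that $s^2/n$ is bounded away from zero w.p.a.1.

Since $\max_j|\chi_j|=O_p(n^{1/4})$, the conditional Berry–Esseen bound shows that the leading term divided by $s$ converges to $N(0,1)$. Finally,
$$|\hat s^2-s^2|\le4\Big(\sum_j\chi_j^4\Big)^{1/2}\Big(\sum_jd_j^2\Big)^{1/2}=o_p(n).$$
Together with (11)–(13), this proves the result. ∎

### B.2. Proof of Theorem 2(ii)

For an overlapping pair, (11) and (13) give $\hat s/(\sqrt n\,\Gamma)\le4(L+\|D\|)/p$ w.p.a.1. The distribution of this bound does not depend on the local alternative. So part (i) yields $\sqrt n$-estimability. Adding estimators along a chain proves sufficiency.

Now suppose no chain joins $x$ and $y$. There is a set $A\not\ni0$ containing exactly one of them, such that $\sum_{x'\in A}\mu_{x'}$ and $\sum_{x'\notin A}\mu_{x'}$ are mutually singular. Thus $\mathbb 1(X_o\in A)$ is almost surely a Borel function of $u_o$. Given $\varepsilon>0$, choose a smooth, compactly supported $\phi$ with values in $[0,1]$ and
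$$\mathbb E\,|\mathbb 1(X_o\in A)-\phi(u_o)|<\varepsilon^2 .$$
Let $g_i=|\mathbb 1(X_i\in A)-\phi(u_i)|$, evaluated at the true parameter in the $n$-player game. By Assumption 2(ii), $\|g\|\le\varepsilon$ w.p.a.1.

For $t>0$, consider the local alternative $\tau=t\mathbb 1_A$, $\eta=-tH'\phi$, with equilibrium $\sigma^{(n)}$. Uniformly in $i$,
$$H_n\big(\theta_{n,X_i}+(W\sigma)_i\big)-\sigma_i=\frac t{\sqrt n}H'(u_i)\big[\mathbb 1(X_i\in A)-\phi(u_i)\big]+O(1/n).$$
Let $\bar\lambda=(1+\lambda)/2$. For large $n$, Lemma 1(i) gives
$$\sqrt n\,\|\sigma^{(n)}-\sigma\|\le t\sum_{h\ge0}\bar\lambda^h\|W^hg\|+o(1).$$

Choose $\bar D\ge1$ with $\limsup_n\mathbb P(\|D\|>\bar D)<1/4$. On the event $\|D\|\le\bar D$, inequality (6) gives $\|Wv\|^2\le\|Wv\|_1\le\bar D\|v\|$ for $v\in[0,1]^n$. If also $\|g\|\le\varepsilon$, induction yields $\|W^hg\|\le\bar D\,\varepsilon^{2^{-h}}$. Therefore
$$\Big(\sum_i(\sigma_i^{(n)}-\sigma_i)^2\Big)^{1/2}\le t\bar D\sum_{h\ge0}\bar\lambda^h\varepsilon^{2^{-h}}+o(1).$$
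The series tends to zero as $\varepsilon\to0$, by dominated convergence.

Given $\mathbb S$, the Kullback–Leibler divergence between the two laws of $Y$ is at most $C\sum_i(\sigma_i^{(n)}-\sigma_i)^2$, with $C$ depending only on $I$. By Pinsker's inequality, for every $t$ we can choose $\varepsilon$ so that the two laws of $(\mathbb S,Y)$ are eventually within total variation distance $1/2$.

The two values of $\theta_x-\theta_y$ differ by $t/\sqrt n$. If Definition 2 held with constant $C$ at error probability $1/5$, then any $t>2C$ would force the total variation distance to be at least $3/5-o(1)$. This is a contradiction. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 3.** *Suppose Assumption 1 holds and $\mu_x(J)\le C|J|^a$ for all $x$ and intervals $J$, where $a\in(0,1]$. Let $b>0$, and let $h=h_n$ satisfy $\lambda^h=O(n^{-b})$. Suppose the $h$-neighborhoods of two independent, uniformly drawn players can be coupled with those of $o$ in two independent limit networks, with failure probability $O(n^{-b})$. Then*
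$$\sup_J|\mu_{n,x}(J)-\mu_x(J)|=O_p(n^{-ab/3}).$$

*Proof.* Let $V_n(s)=\mu_{n,x}([0,s])$ and $V(s)=\mu_x([0,s])$. The coupling, Lemma 1(ii), and the bound on $\mu_x$ give, uniformly in $s$,
$$\mathbb EV_n(s)=V(s)+O(n^{-ab}),\qquad \mathbb EV_n(s)^2=V(s)^2+O(n^{-ab}).$$
So $\mathbb E(V_n(s)-V(s))^2=O(n^{-ab})$.

Take a grid of $O(n^{ab/3})$ points, including 0 and 1, between which the continuous function $V$ rises by at most $n^{-ab/3}$. The sum of squared errors on the grid has expectation $O(n^{-2ab/3})$. The largest error on the grid is thus $O_p(n^{-ab/3})$. Monotonicity extends this bound to all $s$, and hence to all intervals. ∎

The next lemma shows how branching turns discrete covariates into continuous variation. For each frequency $t$, we select many distant players whose effects on $\sigma_o$ are of order $1/t$ and nearly additive.

**Lemma 4.** *Suppose Assumption 1 holds and $0=\theta_0\le\dots\le\theta_m$ with $\theta_m>0$. Fix a tree rooted at $o$ in which every vertex has between 1 and $\bar q$ children, and let $Z_\ell$ be the size of generation $\ell$. Let the covariates be i.i.d. with probabilities $p_x>0$. There are constants $c_0\in(0,1)$, $c_1>0$, and $C$, independent of the tree, such that for $t>1$,*
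$$\big|\mathbb E\,e^{\mathrm it\sigma_o}\big|\le(1-c_0)^{Z_\ell}+Ct^{-3/4},\qquad \ell=\lfloor c_1\log t\rfloor .$$

*Proof.* All indices lie in $[0,\theta_m+1]$, where $\log H'$ is Lipschitz. Let $b=\min H'/\bar q$ on this interval, and let $c_1=1/(8\log(1/b))$. Then $b^{-\ell}\le t^{1/8}$.

Consider a vertex $w$ of generation $|w|$, with ancestors $y_0=o,\dots,y_{|w|-1}$. For a covariate configuration $\xi$, define
$$\pi_w(\xi)=\prod_{j<|w|}\frac{H'(u_{y_j}(\xi))}{Q_{y_j}} .$$
This is the derivative of $\sigma_o$ with respect to $\sigma_w$. Each factor lies in $[b,\lambda]$.

**Bounded distortion.** Let $v$ belong to generation $\ell$, and let $w$ lie in the subtree rooted at $v$. Let $K(w)$ consist of all vertices of generation less than $\ell$, together with the vertices of that subtree of generation less than $|w|$.

Suppose $\xi$ and $\xi'$ agree on $K(w)$. By Lemma 1(ii),
$$|u_{y_j}(\xi)-u_{y_j}(\xi')|\le\begin{cases}\lambda^{\ell-j-1},&j<\ell,\\ \lambda^{|w|-j-1},&\ell\le j<|w|.\end{cases}$$
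These bounds sum to at most $2/(1-\lambda)$. Hence there is a constant $\Lambda\ge1$ such that
$$\Lambda^{-1}\le\pi_w(\xi')/\pi_w(\xi)\le\Lambda. \tag{14}$$
The same bound applies to subproducts, and to products evaluated at intermediate indices. If $\xi$ and $\xi'$ differ only at $w$, the mean value theorem along the path from $w$ to $v$ therefore gives
$$\pi_v(\xi)\,[\sigma_v(\xi')-\sigma_v(\xi)]=\Lambda^*\,\pi_w(\xi)\,[\sigma_w(\xi')-\sigma_w(\xi)] \tag{15}$$
for some $\Lambda^*\in[\Lambda^{-1},\Lambda]$.

**Selecting the players.** Let $\bar\pi_w$ be $\pi_w$ evaluated at the configuration that equals $X$ on $K(w)$ and 0 elsewhere. From each $v$ of generation $\ell$, follow the path of first children. Stop at the first vertex $w(v)$ with $t\bar\pi_{w(v)}\le\Lambda^{-2}$.

Such a vertex exists because $\bar\pi_w\le\lambda^{|w|}$. It is not $v$, because $tb^\ell>1$. Applying (14) to its parent gives
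$$b\Lambda^{-3}\le t\bar\pi_{w(v)}\le\Lambda^{-2}. \tag{16}$$

For fixed vertices $(w_v)$, the event $\{w(v)=w_v\text{ for all }v\}$ depends only on the covariates in $\bigcup_vK(w_v)$. This set contains none of the $w_v$. Condition on that event and on all covariates other than the $X_{w_v}$. The $X_{w_v}$ remain i.i.d. with probabilities $p_x$.

Let $\xi$ be $X$ with the selected covariates set to 0. Let $\delta_v(x)$ be the change in $\sigma_v$ when $\xi_{w_v}$ is changed to $x$. The subtrees are disjoint, so
$$\sigma_v(X)=\sigma_v(\xi)+\delta_v(X_{w_v}).$$
The corresponding change in $\sigma_{w_v}$ lies in $[0,1]$, and it is at least $b\theta_m$ when $x=m$. By (14)–(16), the phases $\varphi_v(x)=t\pi_v(\xi)\delta_v(x)$ satisfy
$$\varphi_v(0)=0,\qquad 0\le\varphi_v(x)\le1,\qquad \varphi_v(m)\ge b^2\theta_m\Lambda^{-5}. \tag{17}$$
In particular, $0\le\delta_v(x)\le\bar\delta\equiv1/(tb^\ell)$.

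**Linearization.** Passing from $\xi$ to $X$ changes each index in generations less than $\ell$ by at most $\bar\delta$. Let $E_j$ be the largest error in generation $j$ when choice probabilities are linearized in the $\delta_v$. Then $E_\ell=0$, and Taylor's theorem gives $E_j\le\lambda E_{j+1}+C\bar\delta^2$. Thus $E_0\le C\bar\delta^2/(1-\lambda)$. Since $t\bar\delta^2\le t^{-3/4}$,
$$t\sigma_o(X)=t\sigma_o(\xi)+\sum_v\varphi_v(X_{w_v})+O(t^{-3/4}).$$
The $Z_\ell$ summands are conditionally independent. By (17), there is a constant $c_0\in(0,1)$ with
$$\Big|\sum_xp_xe^{\mathrm i\varphi_v(x)}\Big|^2\le1-2p_0p_m\big(1-\cos\varphi_v(m)\big)\le(1-c_0)^2 .$$
The claimed bound therefore holds conditionally, and hence unconditionally. ∎

## Appendix D. The Two Networks

### D.1. Proof of Theorem 3

Let $\mu=\sum_x\mu_x$ be the law of $\sigma_o$.

**Absolute continuity.** The offspring number is bounded, at least one, and has mean greater than one. By the Kesten–Stigum theorem, $Z_\ell/(\mathbb EQ_o)^\ell$ has a positive limit almost surely. For almost every tree, Lemma 4 then shows that the conditional characteristic function of $\sigma_o$ is $O(|t|^{-3/4})$, and so is square integrable. Each such conditional law has a density, and hence so does $\mu$.

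**Assumption 2.** Part (i) holds because the subtree at any given vertex, conditional on that vertex being present, has the law of the whole tree. Part (iii) holds because $D_j$ is binomial with mean $\mathbb EQ_o$.

For part (ii), let $c_2=1-c_0\mathbb P(Q_o\ge2)<1$. For $0\le s\le1-c_0$ we have $\mathbb Es^{Q_o}\le c_2s$. Iterating the generating function gives $\mathbb E(1-c_0)^{Z_\ell}\le c_2^\ell$. By Lemma 4, the characteristic function of $\mu$ satisfies $|\hat\mu(t)|\le C|t|^{-a}$ for some $a\in(0,1)$. Esseen's concentration inequality yields
$$\mu(J)\le C|J|\int_{|t|\le1/|J|}|\hat\mu(t)|\,dt\le C|J|^a .$$

Now take $h=\lfloor\log n/(4\log\bar q)\rfloor$, so that $\lambda^h$ is polynomially small in $n$. Exploring the $h$-neighborhoods of two random players involves $O(n^{1/4})$ nominations. The probability of meeting some player twice is $O(n^{-1/2})$. Until that happens, the exploration can be coupled with two independent Galton–Watson trees. Lemma 3 gives part (ii), after decreasing $a$.

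**Identification.** If $\gamma>\Delta$, Lemma 2 shows that identification fails.

Suppose $\gamma\le\Delta$, and let $g_x(s)=H(\theta_x+s)$. The intervals $\theta_x+I$ cover $[s^-,\theta_m+s^+]$, so the intervals $g_x(I)$ cover $I$. For any $s\in I$ and any $h$, there are therefore $x_0,\dots,x_{h-1}$ with
$$s\in g_{x_0}\circ\dots\circ g_{x_{h-1}}(I).$$
This interval has length at most $\lambda^h$. With positive probability, every vertex of each generation $j<h$ has covariate $x_j$. On that event $\sigma_o$ lies in the same interval, by backward induction, because intervals are closed under averaging. Hence $\operatorname{supp}\mu=I$.

The variable $(W\sigma)_o$ is an average of independent draws from $\mu$, so its support is also $I$. It is independent of $X_o$, and thus $\operatorname{supp}\mu_x=H(\theta_x+I)$. Consecutive covariate values touch, and Theorem 1 identifies $\theta$.

By (4), $\psi$ is identified on $I$, so $H$ is identified on $\psi(I)=[s^-,\theta_m+s^+]$. On any network, the true indices lie in this interval. Every observationally equivalent parameter therefore has the same equilibrium there.

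**Estimability.** Suppose $\gamma\ge\Delta$. The supports of groups on opposite sides of the largest gap share at most one point. Since $\mu$ has no atoms, no pair overlaps across that gap. Theorem 2(ii) rules out $\sqrt n$-estimation.

Suppose $\gamma<\Delta$, and choose $q\ge2$ with $\mathbb P(Q_o=q)>0$. The mean of $q$ independent draws from $\mu$ has a lower semicontinuous density. Indeed, truncating the density of $\mu$ at increasing heights expresses its $q$-fold convolution as an increasing limit of continuous functions. The set $O$ where this density is positive is open. It is dense in $I$, because the mean has support $I$.

Both $\theta_{x-1}+O$ and $\theta_x+O$ therefore meet the nonempty interval $(\theta_x+s^-,\ \theta_{x-1}+s^+)$ in dense open subsets. Their intersection is open and nonempty. On it, the laws of $u_o$ given $X_o=x-1$ and given $X_o=x$ both have positive density. So consecutive values overlap, and Theorem 2(ii) applies.

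For a binary covariate, $\gamma=\theta_1$ and $M=1+\Delta/\theta_1$, which gives the last statement. ∎

### D.2. Proof of Theorem 4

We use two published results. Let $\xi_0,\xi_1,\dots$ be i.i.d. on a finite set of integers, each of positive probability. Let $0<r<1$ and $Z=\sum_{h\ge0}r^h\xi_h$. Write $\operatorname{Ent}$ for Shannon entropy. Write $\dim Z$ for the almost sure local dimension of the law of $Z$, which is at most 1.

**Fact 1** (Feng and Hu, 2009, Definition 2.1 and Theorem 2.8). The dimension exists, and
$$\dim Z=\frac{\operatorname{Ent}(\xi_0)-\operatorname{Ent}(\xi_0\mid Z)}{\log(1/r)}.$$

**Fact 2** (Rapaport and Varjú, 2024, Theorem A.8; see also Feng and Feng, 2024, Theorem 1.2). Suppose $r$ is not a root of a nonzero polynomial whose coefficients are differences of values of $\xi_0$. Then
$$\dim Z=\min\Big\{1,\ \frac{\operatorname{Ent}(\xi_0)}{\log(1/r)}\Big\}.$$

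Note that $\operatorname{Ent}(\xi_0\mid Z)=0$ if and only if the conditional laws of $Z$ given $\xi_0$ are pairwise singular.

**Solving the game.** By Lemma 1, all indices lie where $H$ is affine. So for some constant $c$, the equilibrium on $\mathbb Z$ is the unique bounded solution of
$$\sigma_i=c+\lambda_0\theta_1X_i+\lambda_0(\sigma_{i-1}+\sigma_{i+1})/2 .$$
Substitution, using $2r=\lambda_0(1+r^2)$, verifies that
$$\sigma_i=\frac c{1-\lambda_0}+\frac{\lambda_0\theta_1}{1-\lambda_0r}\sum_{j\in\mathbb Z}r^{|j-i|}X_j .$$
Let $\nu_j$ be the law of $j+\sum_{h\ge1}r^h(X_h+X_{-h})$. Then $2\mu_0$ and $2\mu_1$ are the images of $\nu_0$ and $\nu_1$ under one invertible affine map.

Moreover, $\nu_0,\nu_1,\nu_2$ are the conditional laws of $Z$ given $\xi_0$ when the digits $0,1,2$ have probabilities $\frac14,\frac12,\frac14$. For these digits, $\operatorname{Ent}(\xi_0)=\frac32\log2$. The increasing map $r\mapsto\lambda_0$ sends $1/3$ to $3/5$ and $2^{-3/2}$ to $4\sqrt2/9$.

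**Assumption 2.** Part (i) follows from stationarity, and part (iii) from $D_j=2$.

For part (ii), choose an integer $q$ with $r^q\le1/3$, and condition on all covariates except $X_q,X_{2q},\dots$. Two such sequences that first differ at position $jq$ give sums at least $r^{jq}/2$ apart. So any interval shorter than $r^{jq}/2$ has $\nu_0$-measure at most $2^{-j}$. This gives $\mu_x(J)\le C|J|^a$ for some $a\in(0,1]$.

For $h=\lfloor\sqrt n\rfloor$, the $h$-neighborhoods of two random players are disjoint segments with probability $1-O(n^{-1/2})$. Lemma 3 completes the verification, after decreasing $a$.

**Part (i).** Let $b=2r/(1-r)$. The support of $\nu_0$ is contained in $[0,b]$. If $r<1/3$, then $b<1$, and the supports of $\nu_0$ and $\nu_1$ are disjoint.

If $r\ge1/3$, the intervals $r(j+[0,b])$ for $j=0,1,2$ cover $[0,b]$. By iteration, every point of $[0,b]$ has an expansion $\sum_{h\ge1}d_hr^h$ with $d_h\in\{0,1,2\}$. So the supports are $[0,b]$ and $[1,1+b]$, which intersect. Theorem 1 gives (i).

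**Part (ii).** By Theorem 2(ii), we must decide when $\nu_0$ and $\nu_1$ are mutually singular. There are four cases.

*Case 1: $r>1/2$.* Apply Fact 1 to fair binary digits. Since $\log2>\log(1/r)$ and the dimension is at most 1, the conditional entropy is positive. So the laws of $\sum_{h\ge1}r^hX_h$ and $1+\sum_{h\ge1}r^hX_h$ are both bounded below by one nonzero measure. Convolving with the law of $\sum_{h\ge1}r^hX_{-h}$ shows that $\nu_0$ and $\nu_1$ are not singular.

*Case 2: $2^{-3/2}<r\le1/2$.* Now $\frac32\log2>\log(1/r)$, so by Fact 1 some two of $\nu_0,\nu_1,\nu_2$ are not singular. The pair $(\nu_0,\nu_2)$ is singular, because $b\le2$ and there are no atoms. The pair $(\nu_1,\nu_2)$ is a translate of $(\nu_0,\nu_1)$. Hence $\nu_0$ and $\nu_1$ are not singular.

*Case 3: $r\le2^{-3/2}$ and $\lambda_0$ is not exceptional.* Fact 2 gives $\dim Z=\operatorname{Ent}(\xi_0)/\log(1/r)$. By Fact 1, $\operatorname{Ent}(\xi_0\mid Z)=0$. So $\nu_0$ and $\nu_1$ are singular.

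*Case 4: $r\le2^{-3/2}$ and $\lambda_0$ is exceptional.* Write $\sum_{h=0}^\ell c_hr^h=0$ with $c_h\in\{0,\pm1,\pm2\}$. After dividing by a power of $r$ and changing sign, we may take $c_0>0$. Since $c_0\le b<2$, we have $c_0=1$. Choose digits $d_h,d_h'\in\{0,1,2\}$ with $d_h'-d_h=c_h$. Then
$$\sum_{h=1}^\ell d_hr^h=1+\sum_{h=1}^\ell d_h'r^h .$$
Both digit strings have positive probability, and the later digits are independent of them. So $\nu_0$ and $\nu_1$ are both bounded below by a positive multiple of one probability measure, and they are not singular.

**Part (iii).** There are countably many polynomials of the required form, so the exceptional set is countable. Fix $r\in[1/3,2^{-3/2})$. By the proof of (i), $1=\sum_{h\ge1}d_hr^h$ for some digits $d_h\in\{0,1,2\}$. For large $\ell$, the equation $\sum_{h=1}^\ell d_hs^h=1$ has a unique positive root $r_\ell$, and $r_\ell\ge r$.

For each $s\in(r,1)$, the left side exceeds 1 once $\ell$ is large. Hence $r_\ell\to r$. For large $\ell$, the root $r_\ell$ lies in $[1/3,2^{-3/2}]$ and corresponds to an exceptional value of $\lambda_0$. This proves density. ∎
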